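\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\numberwithin{equation}{section}

\title{Retransmissions of Bounded Documents over Geometrically Ergodic Channels, Beyond Proportional Hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a document is resent from the start after each channel failure, a bound $b$ on its size cuts off an otherwise heavy-tailed number of attempts $N_b$. Jelenkovi\'c and Skiani approximated $\Pr[N_b>n]$, uniformly in large $n$ and $b$, by a power law times an incomplete Gamma function. They assumed independent availability periods and proportional hazard functions. We relax both assumptions. For a channel driven by any geometrically ergodic Markov chain, we give uniform exact approximations, in terms of the escape rate of the channel, for three classes of size distributions. They cover power law, slowly varying and lighter (e.g., Weibull) bodies. In each class, a condition on a single density is necessary and sufficient for the approximation to hold. If the channel is modulated by a finite ergodic chain and all densities are eventually logarithmico-exponential, then one of the approximations always applies. When the size tail is a regularly varying function of the channel tail, the power law region needs no Markov structure. There it suffices that the channel has a positive extremal index and strong mixing coefficients of smaller order than the power law itself, and this rate is optimal.
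\end{abstract}

\section{Introduction}

Many protocols and computing systems respond to a failure by discarding the interrupted work and trying again. A long document is then penalized on every attempt, so the number of attempts can have a far heavier tail than either the document size or the time between failures. This effect was identified for restarted jobs in \cite{FSL,SLFA} and for retransmission protocols in \cite{JT07}. For documents of unbounded size $L$ and independent availability periods distributed as $A$, it was studied in depth in \cite{AFLRS,JT13}. Depending on how the tails of $L$ and $A$ compare, the resulting distribution may be slowly varying, a power law, lognormal-like, Weibull-like or nearly exponential. For the last three types, those papers work on the logarithmic scale.

Real systems limit the size of a document. Let $N_b$ be the number of attempts when $L$ is conditioned to be at most $b$. The power law body and the exponential tail of $N_b$ were described separately in \cite{TS}. Jelenkovi\'c and Skiani \cite[Theorems 3 and 4]{JS} joined them in a single formula. Suppose that the availability periods are i.i.d.\ and that
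\begin{equation}\label{eq:prop}
\Pr[L>x]=\frac{\Pr[A>x]^\alpha}{\ell(\Pr[A>x]^{-1})},\qquad \alpha>0,
\end{equation}
where $\ell$ is slowly varying and $x\ell'(x)/\ell(x)\to0$. They proved that, uniformly in large $n$ and $b$,
\begin{equation}\label{eq:JS}
\Pr[N_b>n]\sim\frac{\alpha\,\Gamma(-n\log\Pr[A\le b],\alpha)}{n^\alpha\ell(n\wedge\Pr[A>b]^{-1})},
\qquad \Gamma(x,\alpha)=\int_x^\infty e^{-z}z^{\alpha-1}dz .
\end{equation}
The condition on $\ell'$ is not needed in the power law region, where $n\Pr[A>b]$ is bounded. Modulated channels were considered in \cite{TSS,JScor}, again with proportional hazard functions. In \cite{TSS} the body and the tail are treated separately. In \cite{JScor} the asymptotics is shown to be governed by the best channel state and to be insensitive to correlations.

In this paper we extend \eqref{eq:JS} to dependent channels and to tails that do not satisfy \eqref{eq:prop}, and we prove converses. The role of $-\log\Pr[A\le x]$ passes to the \emph{escape rate} $\gamma(x)$. This is the exponential decay rate of the probability that none of $n$ consecutive periods exceeds $x$.

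Our main result, Theorem~\ref{thm:main}, holds for every channel driven by a geometrically ergodic Markov chain. It gives three uniform approximations, according to the behavior of the density of $\gamma(L)$ near zero, and shows that each holds if and only if the density has that behavior. One approximation has the form \eqref{eq:JS}. The other two cover the ends $\alpha=0$ and $\alpha=\infty$ of the scale. The incomplete Gamma function appears in all three, but in the last its shape parameter grows with $n$ and $b$. For instance, for exponential documents and i.i.d.\ periods with $\Pr[A\le x]=e^{-1/x}$, we obtain
\begin{equation}\label{eq:weib}
\Pr[N_b>n]\sim x\Big(x+\frac nx\Big)^{1-2x}\,\Gamma\Big(\frac{x^2+n}{b},\,2x-1\Big),
\qquad x=b\wedge\frac{1+\sqrt{1+4n}}2 .
\end{equation}

We then express the density condition through the original model. Suppose that \eqref{eq:prop} holds with the same condition on $\ell'$, and that the chain satisfies a mild additional moment condition. Theorem~\ref{thm:theta} shows that
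\begin{equation}\label{eq:theta}
\Pr[N_b>n]\sim\frac{\alpha\,\Gamma(n\gamma(b),\alpha)}{(\theta n)^\alpha\,\ell(n\wedge\Pr[A>b]^{-1})}
\end{equation}
if and only if a certain local measure of the clustering of long periods converges to $\theta\in(0,1]$. Theorem~\ref{thm:hardy} treats channels modulated by a finite ergodic chain, which include i.i.d.\ channels. If the densities are eventually built from exponentials, logarithms and arithmetic operations, then one of our three approximations holds, with no relation required between the tails of $L$ and $A$.

We also examine how much dependence can be tolerated. In the power law region, a positive extremal index and strong mixing at rate $o(n^{-\alpha}/\ell(n))$ are enough (Theorem~\ref{thm:body}). Proposition~\ref{prop:sharp} shows that $o$ cannot be replaced by $O$. It also shows that every countable ergodic chain that is not geometrically ergodic modulates some channel for which $N_b$ has no exponential tail. From a design point of view, clustering of long periods raises the body of the distribution by the factor $\theta^{-\alpha}$, and long bad spells can defeat a size limit altogether.

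Our methods draw on two earlier lines of work. The description of rare hitting times by a perturbed eigenvalue, and its link with the extremal index, follow the approach of Keller and Liverani \cite{KL} and Keller \cite{K}. Their first order formula corresponds to $\gamma(x)\sim\theta\Pr[A>x]$. We need this relation for the increments of $\gamma$ over arbitrarily short intervals, uniformly in their location, and prove it in Lemma~\ref{lem:incr}. The flatness condition that we use for light bodies is adapted from Balkema, Kl\"uppelberg and Resnick \cite{BKR93}, who also identified the Gamma and normal laws as the limit laws of exponential families \cite{BKR99}. Other saddlepoint approximations of truncated transforms appear in \cite{BW}.

Subsection~\ref{s:model} sets up the model, and Section~\ref{s:results} contains the main results. Section~\ref{s:ex} works out four examples. The more technical proofs are collected in Section~\ref{s:proofs}.

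\subsection{Description of the Channel}\label{s:model}

The channel has unit capacity and is available during periods of lengths $\{A_i\}_{i\in\mathbb Z}$. These form a stationary nonnegative sequence, independent of the document size $L\ge0$. We write $G$ and $F$ for the distribution functions of $A_0$ and $L$, and put $\bar G=1-G$, $\bar F=1-F$. Throughout, $F$ and $G$ are continuous and have unbounded support. The bounded size $L_b$ has the law of $L$ given $L\le b$, and is also independent of the channel.

\begin{definition}
The number of retransmissions is $N_b=\inf\{n\ge1:A_n>L_b\}$. With $M_n=\max_{1\le i\le n}A_i$, the escape rate is
\[
\gamma(x)=\liminf_{n\to\infty}\,-\frac1n\log\Pr[M_n\le x]\in[0,\infty].
\]
\end{definition}

The function $\gamma$ is nonincreasing, and $\gamma=-\log G$ for an i.i.d.\ channel. Conditioning on $L$ or on $M_n$ gives
\begin{equation}\label{eq:basic}
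F(b)\Pr[N_b>n]=\int_0^b\Pr[M_n\le x]\,dF(x)=\E\big(\bar F(M_n)-\bar F(b)\big)^+ .
\end{equation}

The channel has \emph{extremal index} $\theta$ if $\Pr[M_n\le x_n]\to e^{-\theta t}$ whenever $n\bar G(x_n)\to t\in(0,\infty)$; see \cite{Lead}. Its \emph{strong mixing coefficient} $\mu(n)$ is the supremum of $|\Pr[B\cap B']-\Pr[B]\Pr[B']|$ over $B\in\sigma(A_i,i\le0)$ and $B'\in\sigma(A_i,i\ge n)$.

\begin{definition}
The channel is \emph{geometrically ergodic} if $A_i=a(X_i)$, where $a$ is measurable and $\{X_i\}$ is a stationary Markov chain on a standard Borel space whose kernel $P$ and marginal law $\pi$ have the following property. There are a function $V\ge1$ with $\pi(V)<\infty$ and constants $K<\infty$, $0<r<1$ such that
\begin{equation}\label{eq:GE}
|P^jf-\pi(f)|\le Kr^jV\qquad\text{for all } j\ge0 \text{ and all measurable $f$ with } |f|\le V .
\end{equation}
\end{definition}

This is the usual weighted form of geometric ergodicity \cite[Chapters 15 and 16]{MT}. We say that the channel is \emph{modulated} by a stationary chain $\{J_i\}$ if, given that chain, the $A_i$ are independent with distribution functions $G_{J_i}$. If $\{J_i\}$ satisfies \eqref{eq:GE}, so does $X_i=(J_i,A_i)$. For a finite irreducible aperiodic chain one can take $V=1$.

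A relation $\sim$ holding ``as $n,b\to\infty$'' means the following: for every $\epsilon>0$ there are $n_0,b_0$ such that the ratio of the two sides is within $\epsilon$ of $1$ for all $n\ge n_0$ and $b\ge b_0$. No relation between $n$ and $b$ is imposed. The letter $C$ denotes constants that may change from line to line.

Slowly varying functions are taken to be bounded away from $0$ and $\infty$ on compact subsets of $[1,\infty)$. We use the uniform convergence theorem and Karamata's theorem \cite{BGT}. We also use Potter's bound \cite[Theorem 1.5.6]{BGT}: for each $\delta>0$, $\ell(x)/\ell(y)\le C\max(x/y,y/x)^\delta$ for all $x,y\ge1$.

\section{Main Results}\label{s:results}

We start with the power law region, where only mixing is needed. The entire distribution is treated in Subsection~\ref{s:exact}. The first step is an upper bound, obtained by applying the classical blocking argument twice.

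\begin{proposition}\label{prop:UB}
Let the channel have extremal index $\theta>0$, and let $\mu(n)=O(n^{-\delta})$ for some $\delta>0$. For every $\beta>0$ there are a constant $C$ and an integer $j$ such that
\[
\Pr[M_n\le x]\le C\,(n\bar G(x))^{-\beta}+2\mu(\lfloor n/(2j)\rfloor),\qquad n\ge2j,\quad x\ge0 .
\]
\end{proposition}

\begin{proof}
For large $l$, choose $x_l$ with $l\bar G(x_l)=1/\theta$. Then $\Pr[M_l\le x_l]\le1/2$ for all $l\ge l_0$, say. Put $t_0=\max(l_0,2/\theta)$. If $l\bar G(x)\ge t_0$, then $l\ge l_0$ and $x<x_l$, so $\Pr[M_l\le x]\le1/2$.

Consider blocks of $l$ consecutive periods, separated by gaps of $l$ periods. Let $q_i$ be the probability that no period in the first $i$ blocks exceeds $x$. Then $q_{i+1}\le q_i\Pr[M_l\le x]+\mu(l)$, and hence
\begin{equation}\label{eq:block}
\Pr[M_n\le x]\le\Pr[M_l\le x]^j+2\mu(l)\qquad\text{if } 2jl\le n \text{ and } l\bar G(x)\ge t_0 .
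\end{equation}

Write $t=n\bar G(x)\le n$. If $t\ge16t_0^2$, take $j=\lfloor\sqrt t\rfloor$ and $l=\lfloor n/(2j)\rfloor$. Then $l\ge l\bar G(x)\ge\sqrt t/4\ge t_0$, and \eqref{eq:block} gives
\[
\Pr[M_n\le x]\le2^{-j}+2\mu(l)\le Ct^{-\delta/2}.
\]
With a larger $C$, the outer bound holds for all $n$ and $x$.

Now fix $j=\lceil2\beta/\delta\rceil$ and again take $l=\lfloor n/(2j)\rfloor$, so that $l\bar G(x)\ge t/(4j)$. For $t\ge4jt_0$, insert the bound just proved for $\Pr[M_l\le x]$ into \eqref{eq:block}. This gives the claim. For smaller $t$ it holds after enlarging $C$.
\end{proof}

\begin{theorem}\label{thm:body}
Let $\bar F(x)\sim1/\Phi(1/\bar G(x))$ as $x\to\infty$, where $\Phi(x)=x^\alpha\ell(x)$, $\alpha>0$ and $\ell$ is slowly varying. Assume that the channel has extremal index $\theta>0$ and that $\mu(n)=o(1/\Phi(n))$. Then, for every fixed $C_0>0$,
\begin{equation}\label{eq:body}
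\Pr[N_b>n]\sim\frac{\alpha\,\Gamma(\theta n\bar G(b),\alpha)}{(\theta n)^\alpha\ell(n)}
\end{equation}
as $n\to\infty$, uniformly over all $b$ with $n\bar G(b)\le C_0$.
\end{theorem}

\begin{remark}
An i.i.d.\ channel has $\theta=1$ and $\mu(n)=0$. Also, $-n\log G(b)-n\bar G(b)\to0$ in this region. Thus Theorem~\ref{thm:body} contains \cite[Theorem 3]{JS}.
\end{remark}

\begin{proof}
It is enough to consider sequences along which $n\bar G(b)\to t\in[0,C_0]$. Along them, $F(b)\to1$ and $\Phi(n)\bar F(b)\to t^\alpha$. Define
\[
T_n=n\bar G(M_n),\qquad Z_n=\Phi(n)\bar F(M_n).
\]
For $0<s\le n$ we have $\{T_n\ge s\}=\{M_n\le x\}$, where $x$ is the largest solution of $n\bar G(x)=s$. Hence $T_n$ converges in law to an exponential variable $T$ of rate $\theta$. By the uniform convergence theorem, $Z_n$ converges in law to $T^\alpha$.

Potter's bound gives $Z_n\le C(1\vee T_n)^{\alpha+1}$. By Proposition~\ref{prop:UB} with $\beta=2\alpha+2$, we have $\Pr[Z_n>z]\le Cz^{-2}+2\mu(\lfloor n/(2j)\rfloor)$ for all large $z$ and $n$. Since $Z_n\le\Phi(n)$, integration yields
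\[
\E(Z_n-z)^+\le C/z+2\Phi(n)\mu(\lfloor n/(2j)\rfloor).
\]
The last term tends to $0$, because $\Phi$ is regularly varying. So $\{Z_n\}$ is uniformly integrable, and \eqref{eq:basic} gives
\[
\Phi(n)\Pr[N_b>n]\to\E(T^\alpha-t^\alpha)^+=\int_t^\infty\alpha s^{\alpha-1}e^{-\theta s}ds=\alpha\theta^{-\alpha}\Gamma(\theta t,\alpha).
\]
The limit is positive and continuous in $t$, which proves \eqref{eq:body}.
\end{proof}

The next proposition shows that the mixing rate is optimal. It also explains why we assume geometric ergodicity outside the power law region. Its proof is in Section~\ref{s:proofs}.

\begin{proposition}\label{prop:sharp}
\textup{(i)} For any $F$ and $G$ as in Theorem~\ref{thm:body}, there is a channel with marginal $G$, extremal index $1$ and $\mu(n)=O(1/\Phi(n))$ for which \eqref{eq:body} fails.

\textup{(ii)} Let $\{J_i\}$ be a countable, irreducible, aperiodic, positive recurrent chain that is not geometrically ergodic. For any $F$ and $G$, it modulates a channel with marginal $G$ and extremal index $1$ such that $\E e^{\epsilon N_b}=\infty$ for all $\epsilon>0$ and all large $b$.
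\end{proposition}

\subsection{Exact Asymptotics of the Entire Distribution}\label{s:exact}

We first reduce a geometrically ergodic channel to its escape rate. The following proposition is proved in Section~\ref{s:proofs}. For transfer operators, an estimate of the form \eqref{eq:unif} appears in \cite{K}.

\begin{proposition}\label{prop:escape}
Let the channel be geometrically ergodic. For large $x$, the function $\gamma(x)$ is positive and continuous, and $\gamma(x)=O(\bar G(x))$. Moreover,
\begin{equation}\label{eq:unif}
\lim_{x\to\infty}\,\sup_{n\ge1}\big|e^{n\gamma(x)}\Pr[M_n\le x]-1\big|=0,
\end{equation}
and, as $n,b\to\infty$,
\begin{equation}\label{eq:mix}
\Pr[N_b>n]\sim\E\big[e^{-n\gamma(L)};\,L\le b\big].
\end{equation}
\end{proposition}

Next we describe the classes of densities for $\gamma(L)$, and the approximation $R$ that belongs to each.

\begin{definition}\label{def:adm}
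A positive integrable function $p$ on an interval $(0,u_0]$, $u_0\le1$, is \emph{admissible} if it is of one of the following types.
\begin{enumerate}
\item[(a)] $p(u)=\alpha u^{\alpha-1}/\ell(1/u)$, with $\alpha>0$ and $\ell$ slowly varying. In this case, set
\[
R(n,y)=\frac{\alpha\,\Gamma(ny,\alpha)}{n^\alpha\ell(n\wedge y^{-1})}.
\]
\item[(b)] $p(u)=1/(u\ell(1/u))$, with $\ell$ slowly varying. In this case, set
\[
R(n,y)=\int_y^{\,y\exp\Gamma(ny,0)}p(u)\,du .
\]
\item[(c)] $p(u)=e^{\psi(u)}/u$, where $\psi\in C^2$, the function $k(u)=-u^2\psi''(u)$ is bounded below by some $k_0>0$, and
\begin{equation}\label{eq:flat}
k\big(ue^{s/\sqrt{k(u)}}\big)\sim k(u)\qquad\text{as } u\downarrow0,\text{ uniformly for bounded } s .
\end{equation}
Here $\psi'(u)$ increases to $\infty$ as $u\downarrow0$, so the equation $\psi'(u_n)=n$ has a unique solution for large $n$. Set
\[
v=y\vee u_n,\qquad \kappa=k(v),\qquad z=\kappa+v\,(n-\psi'(v)),
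\]
\[
R(n,y)=e^{\psi(v)-nv+z}\,z^{-\kappa}\,\Gamma(zy/v,\kappa).
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let the channel be geometrically ergodic and let $p$ be admissible. The following statements are equivalent.
\begin{enumerate}
\item[\textup{(i)}] On some interval $(0,u_1)$, the law of $\gamma(L)$ has a density that is asymptotic to $p(u)$ as $u\downarrow0$.
\item[\textup{(ii)}] $\Pr[N_b>n]\sim R(n,\gamma(b))$ as $n,b\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take an i.i.d.\ channel and $p$ of type (a), so that (ii) is \eqref{eq:JS}. By Karamata's theorem, (i) says that \eqref{eq:prop} holds for large $x$ with a locally absolutely continuous $\tilde\ell\sim\ell$ such that $x\tilde\ell'(x)/\tilde\ell(x)\to0$ outside a null set. Hence the smoothness assumption of \cite[Theorem 4]{JS} is necessary, once differentiability is weakened to absolute continuity.
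\end{remark}

The analytic part of the theorem is the following lemma, proved in Section~\ref{s:proofs}.

\begin{lemma}\label{lem:laplace}
Let $p$ be admissible and let $I(n,y)=\int_y^{u_0}e^{-nu}p(u)\,du$. Then $I(n,y)\sim R(n,y)$ as $n,1/y\to\infty$. For type \textup{(c)}, this holds as $n\to\infty$ uniformly in $0<y\le u_0/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H$ be the law of $\gamma(L)$, and put $I_H(n,y)=\int_{[y,\infty)}e^{-nu}H(du)$. With $y=\gamma(b)$, monotonicity gives
\begin{equation}\label{eq:incl}
\{\gamma(L)>y\}\subset\{L\le b\}\subset\{\gamma(L)\ge y\}.
\end{equation}

Assume (i). Then $H$ has no atoms near $0$, so $\Pr[N_b>n]\sim I_H(n,y)$ by \eqref{eq:mix} and \eqref{eq:incl}. Given $\epsilon>0$, choose $\eta<u_0\wedge u_1$ such that the density of $H$ lies between $(1-\epsilon)p$ and $(1+\epsilon)p$ on $(0,\eta)$. Then $|I_H-I|\le\epsilon I+Ce^{-n\eta}$. For $y\le\eta/4$ we have $I\ge e^{-n\eta/2}\int_{\eta/4}^{\eta/2}p(u)\,du$, so the last error term is negligible. Hence $I_H\sim I$, and Lemma~\ref{lem:laplace} gives (ii).

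Assume (ii). By Proposition~\ref{prop:escape}, for every small $y$ the equation $\gamma(b)=y$ has a largest solution $b$, and $b\to\infty$ as $y\downarrow0$. For this $b$ the second inclusion in \eqref{eq:incl} is an equality. By \eqref{eq:mix} and Lemma~\ref{lem:laplace}, for each $\epsilon>0$ there are $n_0$ and $y_0$ such that
\[
(1-\epsilon)I(n,y)\le I_H(n,y)\le(1+\epsilon)I(n,y),\qquad n\ge n_0,\quad 0<y<y_0 .
\]
Let $\phi\ge0$ be continuous with compact support in $(0,y_0)$. Multiply by $ne^{ny}\phi(y)$ and integrate over $y$. By Fubini's theorem,
\[
(1-\epsilon)\int\phi_n\,p\,du\le\int\phi_n\,dH\le(1+\epsilon)\int\phi_n\,p\,du,
\qquad \phi_n(u)=\int_0^une^{-n(u-y)}\phi(y)\,dy .
\]
Since $\phi_n\to\phi$ pointwise and boundedly, the same inequalities hold for $\phi$. Thus $H$ has a density between $(1-\epsilon)p$ and $(1+\epsilon)p$ almost everywhere on $(0,y_0)$. As $\epsilon$ is arbitrary, (i) follows after changing the density on a null set.
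\end{proof}

\begin{remark}\label{rem:fixedb}
Suppose that the channel is i.i.d.\ and that the density of $\gamma(L)$ on $(0,u_0]$ is exactly a function $p$ of type (c). Then $F(b)\Pr[N_b>n]=I(n,\gamma(b))+O(e^{-nu_0})$. By Lemma~\ref{lem:laplace}, $F(b)\Pr[N_b>n]\sim R(n,\gamma(b))$ as $n\to\infty$, uniformly over all $b$ with $\gamma(b)\le u_0/2$. In this case $b$ need not tend to infinity.
\end{remark}

To apply Theorem~\ref{thm:main} we must relate $\gamma$ to $G$. We use the following assumption.

\medskip\noindent
\textbf{Condition (M).} The bound \eqref{eq:GE} holds both for $P$ and for the kernel $P^*$ of the time-reversed chain. Moreover, there is a nondecreasing function $m(x)$, with positive integer values, such that
\[
m(x)\bar G(x)\to0\qquad\text{and}\qquad r^{m(x)}\,\E[V(X_0)\mid A_0=x]\to0\qquad\text{as } x\to\infty .
\]

Informally, the chain forgets a period of length $x$ in much less than $1/\bar G(x)$ steps. Under (M), define
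\[
\theta(x)=\Pr\Big[\max_{-m(x)\le i<0}A_i<x,\ \max_{0<i\le m(x)}A_i\le x\ \Big|\ A_0=x\Big].
\]
This is the probability that a period of length $x$ is the first maximum of its cluster. It is a local, two-sided analogue of O'Brien's expression for the extremal index \cite{OB}. The next lemma is proved in Section~\ref{s:proofs}.

\begin{lemma}\label{lem:incr}
Under \textup{(M)}, for large $x$ the measure $-d\gamma$ has a density with respect to $dG$, and this density is $\theta(x)+o(1)$ as $x\to\infty$.
\end{lemma}

\begin{theorem}\label{thm:theta}
Assume \textup{(M)}. Let \eqref{eq:prop} hold for large $x$, where $\ell$ is slowly varying and eventually differentiable with $x\ell'(x)/\ell(x)\to0$. Let $0<\theta\le1$. Then \eqref{eq:theta} holds as $n,b\to\infty$ if and only if $\theta(x)\to\theta$ as $x\to\infty$ outside a $G$-null set. In that case $\gamma(x)\sim\theta\bar G(x)$.
\end{theorem}

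\begin{proof}
The derivative of $u^\alpha/\ell(1/u)$ is locally bounded for small $u>0$ and is asymptotic to $\alpha u^{\alpha-1}/\ell(1/u)$. Therefore
\begin{equation}\label{eq:dF1}
dF=(1+o(1))\frac{\alpha\bar G^{\alpha-1}}{\ell(1/\bar G)}\,dG .
\end{equation}
Let $p(u)=\alpha\theta^{-\alpha}u^{\alpha-1}/\ell(1/u)$, which is of type (a). Since $\gamma$ is eventually continuous and monotone, it maps the measure $-d\gamma$ to Lebesgue measure. So statement (i) of Theorem~\ref{thm:main} is equivalent to
\begin{equation}\label{eq:dF2}
dF=(1+o(1))\,p(\gamma)\,(-d\gamma).
\end{equation}

Suppose for the moment that $\gamma\sim\theta\bar G$. Then \eqref{eq:theta} is statement (ii) of Theorem~\ref{thm:main}, and so it is equivalent to \eqref{eq:dF2}. By \eqref{eq:dF1}, this is equivalent to $-d\gamma=(\theta+o(1))\,dG$. By Lemma~\ref{lem:incr}, this in turn is equivalent to $\theta(x)\to\theta$ outside a $G$-null set.

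It remains to show that each of the two conditions in the theorem implies $\gamma\sim\theta\bar G$. If $\theta(x)\to\theta$, integrate Lemma~\ref{lem:incr} over $(x,\infty)$. Conversely, assume \eqref{eq:theta} and let $b\to\infty$ first. By \eqref{eq:mix},
\[
\E e^{-n\gamma(L)}\sim\frac{\Gamma(\alpha+1)}{(\theta n)^\alpha\ell(n)},
\]
where $\Gamma(\cdot)$ is the complete Gamma function. By monotonicity this extends to real $n$. Karamata's Tauberian theorem \cite[Section 1.7]{BGT} then gives $\Pr[\gamma(L)\le u]\sim(u/\theta)^\alpha/\ell(1/u)$ as $u\downarrow0$. The same holds for $\Pr[\gamma(L)<u]$. By \eqref{eq:incl}, $\bar F\sim(\gamma/\theta)^\alpha/\ell(1/\gamma)$. Since $\alpha>0$, comparison with \eqref{eq:prop} yields $\gamma\sim\theta\bar G$.
\end{proof}

\begin{remark}\label{rem:finite}
For a channel modulated by a finite irreducible aperiodic chain, (M) holds with $V=1$ and $m=\lceil\bar G^{-1/2}\rceil$. Furthermore,
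\[
1-\theta(x)\le2m(x)\max_j\bar G_j(x)\le Cm(x)\bar G(x)\to0 .
\]
Hence $\gamma\sim\bar G$ by Lemma~\ref{lem:incr}, and Theorem~\ref{thm:theta} applies with $\theta=1$. This agrees with the insensitivity found in \cite{JScor}. A chain with one state gives \cite[Theorem 4]{JS}.
\end{remark}

Our last theorem requires no relation between $F$ and $G$. A function is \emph{logarithmico-exponential} if it is obtained from $x$ and real constants by finitely many arithmetic operations, exponentials and logarithms. The Pareto, lognormal, Weibull, Gamma and Gaussian densities are of this kind, as are their finite mixtures.

\begin{theorem}\label{thm:hardy}
Let the channel be modulated by a finite irreducible aperiodic chain. Assume that, for large $x$, $F$ and each $G_j$ have logarithmico-exponential densities. Then
\[
\alpha=\lim_{x\to\infty}\frac{\log\bar F(x)}{\log\bar G(x)}\in[0,\infty]
\]
exists, and the function defined by $p(\gamma(x))=F'(x)/|\gamma'(x)|$ is admissible near $0$. It is of type \textup{(a)} if $0<\alpha<\infty$, of type \textup{(b)} if $\alpha=0$, and of type \textup{(c)} if $\alpha=\infty$. Consequently, $\Pr[N_b>n]\sim R(n,\gamma(b))$ as $n,b\to\infty$.
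\end{theorem}

\begin{proof}
We use the Hardy field $\mathcal H$ described in the Appendix. It contains $F$ and all the $G_j$. Let $(P_{ij})$ be the transition matrix of the modulating chain, and let $\varpi$ be its stationary row vector. With $B_x=(P_{ij}G_j(x))$ we have $\Pr[M_n\le x]=\varpi B_x^n\mathbf 1$. Since $\varpi$ is positive, $e^{-\gamma(x)}$ is the Perron root of $B_x$. It is a continuous root of a monic polynomial over $\mathcal H$, so $\gamma\in\mathcal H$. Both $\gamma$ and $\bar F$ are positive and tend to $0$, so eventually $\gamma'<0<F'$. Hence $p$ is the density of $\gamma(L)$ near $0$.

Regard the elements of $\mathcal H$ as functions of $u=\gamma(x)$. The operator $\partial=u\,d/du=(\gamma/\gamma')\,d/dx$ maps $\mathcal H$ into itself. We note that
\begin{equation}\label{eq:hardy}
g\in\mathcal H\text{ has a finite limit}\quad\Longrightarrow\quad\partial g\to0 .
\end{equation}
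Indeed, $\partial g$ has a limit, and a nonzero limit would make $g$ unbounded because $\log u\to-\infty$.

Put $\psi=\log(up)\in\mathcal H$. By \eqref{eq:hardy}, $e^\psi=\partial\bar F\to0$. So the limit $\alpha$ of $\partial\psi$ lies in $[0,\infty]$. L'H\^opital's rule gives $\partial\log\bar F=e^\psi/\bar F\to\alpha$, and then $\log\bar F/\log u\to\alpha$. Since $\gamma\sim\bar G$ by Remark~\ref{rem:finite}, this $\alpha$ is the limit in the statement.

If $\alpha<\infty$, then $up(u)$ is regularly varying at $0$ with index $\alpha$. So $p$ is of type (a) for $\alpha>0$, and of type (b) for $\alpha=0$.

If $\alpha=\infty$, then $\partial\psi$ eventually increases as $u\downarrow0$. Hence $k=\partial\psi-\partial^2\psi\ge\partial\psi\to\infty$. By \eqref{eq:hardy}, $\partial(k^{-1/2})\to0$. The mean value theorem in the variable $\log u$ now gives, uniformly for bounded $s$,
\[
k\big(ue^{s/\sqrt{k(u)}}\big)^{-1/2}-k(u)^{-1/2}=o\big(k(u)^{-1/2}\big).
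\]
This is \eqref{eq:flat}, so $p$ is of type (c). In all cases Theorem~\ref{thm:main} applies.
\end{proof}

\section{Examples}\label{s:ex}

The first two examples concern dependence, and the last two concern hazard functions that are not proportional.

\medskip\noindent
\textbf{Example 1.} Let $A_i=e^{X_i}$, where $\{X_i\}$ is a stationary standard Gaussian autoregression of order one with coefficient $\rho\in(-1,1)$. This chain is reversible and satisfies \eqref{eq:GE} with $V(s)=1+|s|$. So (M) holds with $m(x)=1\vee\lceil\log x\rceil$. For $i\ne0$ and $s>0$,
\[
\Pr[X_i\ge s\mid X_0=s]\le\exp\Big(-\frac{s^2(1-|\rho|)}{2(1+|\rho|)}\Big),
\]
and therefore $\theta(x)\to1$. Thus \eqref{eq:theta} holds with $\theta=1$ for every $L$ as in Theorem~\ref{thm:theta}. One such $L$ is the lognormal variable with $\log L\sim N(0,1/\alpha)$.

\medskip\noindent
\textbf{Example 2.} Both corrections in \eqref{eq:theta} are needed. First, suppose that each period is drawn afresh from $G$ with probability $\theta>0$, and otherwise repeats the preceding one. Then (M) holds with $V=1$, $\theta(x)\to\theta$, and $\gamma=-\log(1-\theta\bar G)$. When $n\bar G(b)\to0$, the tail of $N_b$ is $\theta^{-\alpha}$ times the value in \eqref{eq:JS}.

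Second, let the channel be modulated by a symmetric two-state chain that switches with probability $(1-\rho)/2$, where $0<\rho<1$. Here $\theta=1$, and the Perron root is
\[
e^{-\gamma}=\tfrac12\Big[(1+\rho)G+\sqrt{(1-\rho)^2G^2+\rho(G_1-G_2)^2}\Big].
\]
It exceeds $G$ wherever $G_1\ne G_2$. For large $b$ with this property, \eqref{eq:JS} is too small by a factor that grows exponentially in $n$. So insensitivity to correlations does not extend to the entire distribution.

\medskip\noindent
\textbf{Example 3.} Consider Pareto documents, $\bar F(x)=x^{-\beta}$ for $x\ge1$, and i.i.d.\ periods with $\bar G(x)=e^{-x}$. Then $\gamma(b)=-\log(1-e^{-b})$. The density of $\gamma(L)$ is asymptotic to $\beta u^{-1}(\log(1/u))^{-\beta-1}$, which is of type (b). Substitute $t=\log(1/u)$ in $R$ and use $-\log\gamma(b)=b+o(1)$. This gives
\[
\Pr[N_b>n]\sim\big(b-\Gamma(n\gamma(b),0)\big)^{-\beta}-b^{-\beta}\qquad\text{as } n,b\to\infty .
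\]
The formula joins the body $(\log n)^{-\beta}$ to the exponential tail.

\medskip\noindent
\textbf{Example 4.} Let $\bar F(x)=e^{-x}$, and let the periods be i.i.d.\ with $G(x)=e^{-1/x}$. Then $\gamma(x)=1/x$, $\psi(u)=-1/u-\log u$ and $k(u)=2/u-1$, so the density is of type (c). With $x=1/v$ we find
\[
\kappa=2x-1,\qquad z=x+n/x,\qquad e^{\psi(v)-nv+z}=x,
\]
which gives \eqref{eq:weib}. By Remark~\ref{rem:fixedb}, after division of its right side by $1-e^{-b}$, the formula holds as $n\to\infty$ uniformly in $b\ge2$. For $b\ge2\sqrt n$, Stirling's formula reduces it to $\sqrt\pi\,n^{1/4}e^{-2\sqrt n}$. This agrees with the exact value for unbounded documents, $\int_0^\infty e^{-x-n/x}dx=2\sqrt n\,K_1(2\sqrt n)$, where $K_1$ is the modified Bessel function.

\section{Proofs}\label{s:proofs}

It remains to prove Propositions~\ref{prop:sharp} and~\ref{prop:escape} and Lemmas~\ref{lem:laplace} and~\ref{lem:incr}.

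\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\{\xi_i\}$ be a stationary ergodic sequence of zeros and ones with $q=\Pr[\xi_0=1]\in(0,1)$. Choose $c$ with $\bar G(c)=q$. Using independent uniform variables $U_i$, draw $A_i$ from $G$ conditioned on $(c,\infty)$ if $\xi_i=1$, and from $G$ conditioned on $[0,c]$ otherwise. This channel has marginal $G$, and for $x>c$,
\[
\Pr[M_n\le x]=\E\,(1-\bar G(x)/q)^{\xi_1+\dots+\xi_n}.
\]
By the ergodic theorem and bounded convergence, its extremal index is $1$.

(i) Let $\{D_j\}_{j\in\mathbb Z}$ be i.i.d.\ nonnegative integers with $\Pr[D_0=0]>0$ and $\Pr[D_0>i]\sim1/(i\Phi(i))$. Set $\xi_i=1$ if and only if $D_j\le i-j$ for all $j\le i$. Then $q=\prod_{i\ge0}\Pr[D_0\le i]\in(0,1)$. Let $B_n$ be the event that $D_j>n-j$ for some $j\le0$. By Karamata's theorem,
\[
\Pr[B_n]\sim\sum_{i\ge n}\Pr[D_0>i]\sim\frac1{\alpha\Phi(n)} .
\]
Outside $B_n$, the sequence $(A_i)_{i\ge n}$ coincides with a function of $(D_j,U_j)_{j\ge1}$, and these variables are independent of $(A_i)_{i\le0}$. Hence $\mu(n)\le2\Pr[B_n]=O(1/\Phi(n))$.

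On $B_n$ we have $M_n\le c$. In the notation of the proof of Theorem~\ref{thm:body}, this gives $Z_n\ge\Phi(n)\bar F(c)$, so $\liminf_n\E(Z_n-z)^+\ge\bar F(c)/\alpha$ for every $z$. Now let $n\bar G(b)\to t$. In \eqref{eq:basic}, use the identity $(Z_n-s)^+=(Z_n\wedge z-s)^++(Z_n-z)^+$ with $z\ge s=\Phi(n)\bar F(b)$. Letting $n\to\infty$ and then $z\to\infty$, we get
\[
\liminf\Phi(n)\Pr[N_b>n]\ge\alpha\Gamma(t,\alpha)+\bar F(c)/\alpha ,
\]
so \eqref{eq:body} fails.

(ii) Fix a state $o$ and let $\xi_i=\mathbf 1(J_i=o)$. The return time $\tau$ from $o$ to $o$ has no exponential moment, since otherwise the chain would be geometrically ergodic \cite[Theorem 15.0.1]{MT}. The claim follows from $\Pr[N_b>n]\ge q\,\Pr[L_b>c]\,\Pr[\tau>n]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
We work in the Banach space of complex measurable functions with norm $\|f\|=\sup|f|/V$. Let $1_x$ be the indicator of $\{a\le x\}$, and define
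\[
Qf=Q_xf=P(1_xf),\qquad \Pi f=\pi(f)\,1 .
\]
Then $\pi(Q^n1)=\Pr[M_n\le x]$. Also $0\le Q^n\le P^n$, so $\|Q^n\|\le\|P^n\|\le K+\pi(V)$. Unless stated otherwise, limits are taken as $x\to\infty$.

For fixed $j$, dominated convergence gives $\E[V(X_j);M_j>x]\to0$. We can therefore choose $j=j(x)\to\infty$ so slowly that this remains true and $j\bar G(x)\to0$. The operator $D=P^j-Q^j$ is positive, and $\pi(DV)=\E[V(X_j);M_j>x]$. By \eqref{eq:GE},
\[
\|Q^jD\|\le\|P^jDV\|\le\pi(DV)+Kr^j\|DV\|\to0 .
\]
Put $g=Q^j1$, so that $0\le g\le1$ and $\pi(g)\to1$. Let $\Pi_0f=\pi(f)g/\pi(g)$. This is a projection of rank one whose norm stays bounded. From
\[
Q^{2j}=Q^j\Pi+Q^j(P^j-\Pi)-Q^jD
\]
we conclude that $\|Q^{2j}-\Pi_0\|\to0$.

The resolvent $(\zeta-\Pi_0)^{-1}=\Pi_0/(\zeta-1)+(\mathrm{Id}-\Pi_0)/\zeta$ is uniformly bounded outside the discs $|\zeta|<1/4$ and $|\zeta-1|<1/4$. By the Neumann series, the resolvent of $Q^{2j}$ exists there for large $x$, and the two resolvents differ by $o(1)$ uniformly.

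Integrate around the second disc. The corresponding spectral projection $\Pi_1$ of $Q^{2j}$ satisfies $\|\Pi_1-\Pi_0\|\to0$, and so has rank one. Next integrate $\zeta^l$ times the resolvents around the first disc. For $\Pi_0$ this integral vanishes when $l\ge1$. Hence
\begin{equation}\label{eq:rest}
\|Q^{2jl}(\mathrm{Id}-\Pi_1)\|\le o(1)\,4^{-l}\qquad\text{uniformly in } l\ge1 .
\end{equation}
Since $Q$ commutes with $\Pi_1$, we have $Q\Pi_1=\lambda\Pi_1$ for some complex number $\lambda=\lambda_x$. As $\|Q^{2j}\Pi_1-\Pi_1\|\to0$, it follows that $\lambda^{2j}\to1$. If $2jl\le n<2j(l+1)$, then $|\lambda|^{-n}\le2^{l+1}$ for large $x$. So \eqref{eq:rest} gives
\begin{equation}\label{eq:conv}
\|\lambda^{-n}Q^n-\Pi_1\|\le o(1)\,2^{-\lfloor n/(2j)\rfloor}\qquad\text{uniformly in } n\ge2j .
\end{equation}
The function $h_x=\Pi_11$ satisfies $\|h_x-g\|\to0$. Therefore
\begin{equation}\label{eq:h}
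Q_xh_x=\lambda_xh_x,\qquad\|h_x\|\le C,\qquad\pi(|h_x-1|)\to0 .
\end{equation}

Fix a large $x$ and let $n\to\infty$ in \eqref{eq:conv}. Then $\lambda^{-n}\Pr[M_n\le x]\to\pi(h_x)\ne0$. Taking ratios of consecutive terms shows that $\lambda\in(0,1]$. It follows that $\lambda=e^{-\gamma(x)}$ and $h_x\ge0$. The chain is ergodic and $\bar G(x)>0$, so $\Pr[M_n\le x]\to0$ and $\lambda<1$.

The estimate in \eqref{eq:unif} follows from \eqref{eq:conv} and \eqref{eq:h} when $n\ge2j$. When $n<2j$, it follows from $\Pr[M_n\le x]\ge1-2j\bar G(x)\to1$ and $\lambda^{2j}\to1$.

Taking $n=\lfloor1/(2\bar G(x))\rfloor$, for which $\Pr[M_n\le x]\ge1/2$, we get $\gamma=O(\bar G)$ from \eqref{eq:unif}. The same estimate shows that, on a half-line, $\gamma$ is the uniform limit of the continuous functions $-n^{-1}\log\Pr[M_n\le x]$. So $\gamma$ is continuous there.

Finally, let $0<\epsilon<1$, and choose $x_0$ such that the supremum in \eqref{eq:unif} is at most $\epsilon$ for $x\ge x_0$. Write $E_{n,b}$ for the right side of \eqref{eq:mix}. By \eqref{eq:basic},
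\[
\big|F(b)\Pr[N_b>n]-E_{n,b}\big|\le\epsilon E_{n,b}+2e^{-n\gamma(x_0)} .
\]
Choose $x_1<b_0$ with $\gamma(x_1)<\gamma(x_0)$ and $F(x_1)<F(b_0)$. For $b\ge b_0$ we have $E_{n,b}\ge(F(b_0)-F(x_1))e^{-n\gamma(x_1)}$. The last error term is therefore negligible, and \eqref{eq:mix} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
It suffices to prove the claim along an arbitrary sequence of pairs $(n,y)$, and we may pass to subsequences.

\emph{Type \textup{(a)}.} Let $v=y\vee n^{-1}$, so that $v\to0$. Let $U$ have density proportional to $u^{\alpha-1}e^{-nu}$ on $(y,\infty)$, and put $Y=U/v$. Then
\begin{equation}\label{eq:ratio}
\int_y^{u_0}\frac{e^{-nu}u^{\alpha-1}}{\ell(1/u)}\,du
=\frac{\Gamma(ny,\alpha)}{n^\alpha\ell(1/v)}\;\E\Big[\frac{\ell(1/v)}{\ell(1/(vY))};\,vY\le u_0\Big].
\end{equation}
If $ny\le1$, the density of $Y$ is at most $w^{\alpha-1}e^{-w}/\Gamma(1,\alpha)$ and vanishes for $w<ny$. If $ny>1$, it is proportional to $w^{\alpha-1}e^{-nyw}$ on $(1,\infty)$, so $Y\ge1$ is stochastically smaller than in the case $ny=1$. Thus $\E[Y^\delta+Y^{-\delta}]$ is bounded for $\delta=\alpha/2$.

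By the uniform convergence theorem, the random variable in \eqref{eq:ratio} tends to $1$ in probability. By Potter's bound with exponent $\delta/2$, its second moment is bounded. Hence its expectation tends to $1$.

\emph{Type \textup{(b)}.} Put $y'=y\exp\Gamma(ny,0)$. Suppose first that $ny$ is bounded away from $0$. Then so is $Y$, and the preceding argument applies with $\alpha=0$ and $\delta=1$. It gives $I\sim\Gamma(ny,0)/\ell(1/y)$. Since $y'/y$ is bounded, we also have $R\sim\log(y'/y)/\ell(1/y)$, which is the same expression.

Suppose next that $ny\to0$. Then $\Gamma(ny,0)=-\log(ny)+O(1)$, so $ny'$ is bounded away from $0$ and $\infty$. Hence $R=\int_y^{1/n}p(u)\,du+O(1/\ell(n))$. The same expansion holds for $I$. Indeed, $I(n,1/n)=O(1/\ell(n))$ by the first case, and
\[
\int_0^{1/n}(1-e^{-nu})p(u)\,du\le n\int_0^{1/n}\frac{du}{\ell(1/u)}\sim\frac1{\ell(n)} .
\]
Finally, $\ell(n)\int_y^{1/n}p(u)\,du\to\infty$ by the uniform convergence theorem. So $I\sim R$.

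\emph{Type \textup{(c)}.} Put $d=v(n-\psi'(v))\ge0$, so that $z=\kappa+d$. Note that $d=0$ if $y<v$. Substitute $u=vw$ and apply Taylor's formula at $w=1$. This gives
\[
I=e^{\psi(v)-nv}\int_{y/v}^{u_0/v}e^{-\chi(w)}\frac{dw}w,\qquad
\chi(w)=d(w-1)+\int_1^w(w-t)\frac{k(vt)}{t^2}\,dt .
\]
Directly from the definition of $R$,
\[
R=e^{\psi(v)-nv}\int_{y/v}^{\infty}e^{-\chi_0(w)}\frac{dw}w,\qquad
\chi_0(w)=d(w-1)+\kappa(w-1-\log w).
\]
Observe that $\chi_0$ is obtained from $\chi$ by replacing $k(vt)$ with $\kappa$. Let $c=d+\sqrt\kappa\ge\sqrt{k_0}$ and substitute $w=e^{s/c}$. We have to compare $\int e^{-\chi}ds$ with $\int e^{-\chi_0}ds$. The second integral is bounded away from $0$, because $\chi_0\le\exp(k_0^{-1/2})$ for $0\le s\le1$. So it is enough to show that the difference tends to $0$.

Fix $S\ge1$. Uniformly for $|s|\le S$, we have $k(ve^{s/c})/\kappa\to1$, and eventually $ve^{s/c}\le u_0$. If $v\to0$, this follows from \eqref{eq:flat}. If $v$ tends to a point of $(0,u_0/2]$, then $c\ge d\to\infty$, and it follows from the continuity of $k$. On the same range $\kappa(w-1-\log w)$ is bounded. Hence $\chi-\chi_0\to0$ uniformly for $|s|\le S$.

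It remains to show that the range $|s|>S$ contributes uniformly little when $S$ is large. The bounds below apply to both $\chi$ and $\chi_0$, which are convex, nonnegative and vanish at $w=1$.

For the right tail, note that $\chi_0(e^{1/c})\ge d/c+\kappa/(2c^2)\ge1/2$. So eventually $\chi(e^{1/c})\ge1/4$. Convexity then gives $\chi(e^{s/c})\ge s/4$ for $s\ge1$. The contribution of $s>S$ is at most $4e^{-S/4}$.

The left tail is present only if $d=0$, in which case $c=\sqrt\kappa$. Put $\eta=\exp(-k_0^{-1/2})/4$. Then $\chi_0(e^{-1/c})\ge2\eta$, so eventually $\chi(e^{-1/c})\ge\eta$. For $s\le-1$, convexity and the inequality $k\ge k_0$ give, respectively,
\[
\chi(w)\ge\eta c(1-w)\qquad\text{and}\qquad\chi(w)\ge k_0(|s|/c-1).
\]
If $|s|\le c$, the first bound is at least $\eta|s|/2$. If $|s|>c$, it is at least $\eta c/2$, and we average the two bounds. The contribution of $s<-S$ is therefore at most
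\[
\frac2\eta e^{-\eta S/2}+\frac{2c}{k_0}\exp\Big(\frac{k_0}2-\frac{\eta c}4-\frac{k_0S}{2c}\Big).
\]
This tends to $0$ as $S\to\infty$, uniformly in $c>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incr}]
Let $W=\sqrt V$. By the Cauchy--Schwarz inequality, \eqref{eq:GE} holds for $P$ and $P^*$ with $(V,K,r)$ replaced by $(W,\sqrt{2K},\sqrt r)$. Apply the construction in the proof of Proposition~\ref{prop:escape} with the weight $W$, both to $Q_x$ and to $Q_x^*f=P^*(1_xf)$. The law of $M_n$ is unchanged by time reversal, so both operators have the eigenvalue $\lambda_x=e^{-\gamma(x)}$. By \eqref{eq:h}, their eigenfunctions satisfy $0\le h_x,h_x^*\le CW$ and tend to $1$ in $L^1(\pi)$.

For nonnegative $f$ and $g$ we have $\pi(f\,Pg)=\pi(g\,P^*f)$. Take $f=1_xh_x^*$ and $g=1_yh_y$ with $x<y$. We get $\lambda_y\pi(1_xh_x^*h_y)=\lambda_x\pi(1_yh_x^*h_y)$, that is,
\[
e^{\gamma(x)-\gamma(y)}-1=\frac{\pi\big((1_y-1_x)h_x^*h_y\big)}{\pi(1_xh_x^*h_y)} .
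\]
From now on, $o(1)$ denotes a quantity that tends to $0$ as $x\to\infty$, uniformly in $y>x$. Since $h_x^*h_y\le CV$, the denominator is $1+o(1)$ by dominated convergence. Hence
\begin{equation}\label{eq:incr1}
\gamma(x)-\gamma(y)=(1+o(1))\,\pi\big((1_y-1_x)h_x^*h_y\big).
\end{equation}

Suppose that $m(\cdot)$ takes a constant value $m$ on $[x,y]$. By (M) and Proposition~\ref{prop:escape}, $m\gamma(x)=o(1)$. We have $h_y=\lambda_y^{-m}Q_y^mh_y$, and
\[
|Q_y^m(h_y-1)|\le P^m|h_y-1|\le\pi(|h_y-1|)+Cr^{m/2}W .
\]
Therefore $|h_y-Q_y^m1|\le o(1)+Cr^{m/2}W$. The same bound holds for $|h_x^*-(Q_x^*)^m1|$. Consequently,
\[
\big|h_x^*h_y-(Q_x^*)^m1\cdot Q_y^m1\big|\le o(1)+Cr^{m/2}W+Cr^mV .
\]
Integrate this with respect to $\pi$ over $\{x<a\le y\}$. By (M),
\[
\pi\big((1_y-1_x)r^mV\big)=\int_x^yr^{m(t)}\,\E[V(X_0)\mid A_0=t]\,dG(t)=o(1)\,(G(y)-G(x)).
\]
By Cauchy--Schwarz, the term $r^{m/2}W$ satisfies the same estimate. Given $X_0$, the past and the future of the chain are independent. So \eqref{eq:incr1} becomes
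\begin{equation}\label{eq:incr2}
\gamma(x)-\gamma(y)=\Pr\Big[\max_{-m\le i<0}A_i\le x<A_0\le y,\ \max_{0<i\le m}A_i\le y\Big]+o(1)\,(G(y)-G(x)).
\end{equation}

Apply \eqref{eq:incr2} to each cell of a partition of $(x,y]$, and add. As the mesh tends to $0$, the sum of the indicators of the events in \eqref{eq:incr2} converges pointwise to the indicator of
\[
\Big\{x<A_0\le y,\ \max_{-m\le i<0}A_i<A_0,\ \max_{0<i\le m}A_i\le A_0\Big\}.
\]
Bounded convergence gives
\[
\gamma(x)-\gamma(y)=\int_x^y\theta(t)\,dG(t)+o(1)\,(G(y)-G(x)).
\]
The function $m(\cdot)$ has finitely many jumps on bounded intervals, and $\gamma$ and $G$ are continuous. So this relation extends by additivity to all large $x<y$, which proves the lemma.
\end{proof}

\appendix
\section{A note on Hardy fields}

A Hardy field is a field of germs at $+\infty$ of real functions that is closed under differentiation. A nonzero element has a reciprocal, so it eventually has constant sign. It follows that every element is eventually monotone and has a limit in $[-\infty,\infty]$.

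We use the standard extension theorem; see \cite{Ros}. It provides a Hardy field $\mathcal H$ that contains $x$ and the real constants, is real closed, and is closed under antiderivatives, exponentials and logarithms of positive elements. In particular, $\mathcal H$ contains all logarithmico-exponential germs.

Suppose that a continuous real function is eventually a root of a monic polynomial over $\mathcal H$. Since $\mathcal H$ is real closed, the polynomial splits into linear factors and quadratic factors that eventually have no real roots. The distinct roots of the linear factors are eventually distinct at every point. By continuity, the function eventually coincides with one of them, and so it belongs to $\mathcal H$.

\end{document}
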